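# Optimal Bases for Graded Task Composition in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical composition lets a designer specify many reinforcement learning tasks from a few base tasks. With $n$ goals and binary rewards, $\lceil\log_2 n\rceil$ Boolean base tasks generate every task. The De Morgan task algebra extends the logic to graded rewards, but the number of base tasks it needs has not been determined. We determine this number up to an additive constant. For all tasks with $L$ equally spaced reward levels, it is
$$\min\Big\{\log_3(2^L\tilde n),\ \tfrac12(L+\log_\varphi\tilde n)\Big\}+O(1),$$
where $\tilde n=n\sqrt{\ln n}$ and $\varphi$ is the golden ratio. For $L=2$ we give the exact value, which is asymptotically $37\%$ smaller than the Boolean basis. We also determine, asymptotically in its $n$-th root, the largest number of tasks that $k$ real-valued base tasks can generate. It follows that our bases are optimal to within $O(\log L)$ even when composite tasks need only rank the goals correctly, or only induce nearly optimal policies.

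## 1. Introduction

An agent that faces many tasks in one environment benefits from a small vocabulary in which all of them can be expressed. Nangue Tasse et al. [2020, 2025] provide such a vocabulary for goal-reaching tasks. Disjunction takes the larger of two rewards, conjunction takes the smaller, and negation reflects a reward between two task bounds. The same expression, evaluated on world value functions (WVFs), solves the new task.

For binary rewards, these authors construct a basis of $\lceil\log_2 n\rceil$ tasks. For graded rewards they introduce the De Morgan task algebra, and exhibit two tasks that generate 82, but they give no basis for it. We ask how many base tasks graded rewards require, and how many tasks a given number of base tasks can generate.

The answer is unexpected even when the targets are binary. Label twelve goals by the vectors in $\{-1,0,1\}^3$ with exactly one zero. Let the tasks *Right*, *Front* and *Up* pay the three coordinates, and let `NOT` change the sign of a reward. Then:

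- *Right* `AND` *Up* pays $1$ at $(1,0,1)$ and at most $0$ elsewhere. Every goal has such an expression.
- (*Right* `OR NOT` *Right*) `AND` (*Front* `OR NOT` *Front*) `AND` (*Up* `OR NOT` *Up*) pays $0$ everywhere.

Disjunctions of these expressions give all $4096$ tasks with rewards in $\{0,1\}$, whereas three Boolean base tasks give at most $256$. The gain comes from a negation that does not reflect about the middle of the target rewards. We determine how much this freedom is worth. Our contributions are as follows:

1. *Bases for graded tasks (Section 3):* We give one construction for few reward levels and one for many. Both use a single reward twice, to distinguish goals and, after negation, to supply a reward level.

2. *Optimality (Section 4):* We prove that the better of the two constructions is optimal up to an additive constant, for all $n$ and $L$. The lower bound allows arbitrary real rewards and goal-dependent task bounds.

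3. *Counting tasks and behaviours (Section 5):* We bound the total number of composite tasks. This shows that no other encoding of $L^n$ behaviours by rewards saves more than $O(\log L)$ base tasks.

Section 2 fixes the setting and Section 6 discusses earlier work. Proofs are collected in the Appendix.

## 2. Preliminaries

We use the goal-reaching setting of Nangue Tasse et al. [2025]. The environment is deterministic, and tasks share all non-terminal rewards. Episodes end in a set $\mathcal G$ of $n\ge2$ goals, and we identify a task with its vector of terminal rewards $r\in\mathbb R^{\mathcal G}$.

**Definition 1** *Fix task bounds $r_{\inf}\le r_{\sup}$ in $\mathbb R^{\mathcal G}$. For tasks between them, define pointwise*
$$r\vee r'=\max\{r,r'\},\qquad r\wedge r'=\min\{r,r'\},\qquad \neg r=r_{\inf}+r_{\sup}-r.$$
*Given base tasks $x_1,\dots,x_k$ between the bounds, a composite task is any task obtained from them and the bounds by these operators. The literals are the tasks $x_i$ and $x_{-i}:=\neg x_i$.*

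As is usual for the Boolean basis, the two bounds are not counted as base tasks. Theorem 4 of Nangue Tasse et al. [2025] states that, on a De Morgan algebra of goal-reaching tasks, the map from a task to its optimal WVF is a homomorphism. An expression for a task is therefore also an expression for its solution.

**Definition 2** *For $L\ge2$, let $K(n,L)$ be the least $k$ for which some bounds and $k$ base tasks make every $r\in\{0,\frac1{L-1},\dots,1\}^{\mathcal G}$ composite. Let $T(n,k)$ be the largest number of composite tasks over all bounds and all choices of $k$ base tasks.*

Throughout, $\varphi=(1+\sqrt5)/2$ and $\tilde n=n\sqrt{\ln n}$. Our results are stated in terms of
$$\kappa(n,L)=\min\Big\{\log_3(2^L\tilde n),\ \tfrac12(L+\log_\varphi\tilde n)\Big\},$$
$$\Lambda(n,k)=\max\Big\{\log_2(3^k/\tilde n),\ 2k-\log_\varphi\tilde n\Big\},\qquad W_k=\max_j\,2^j\binom kj .$$
For fixed $n$, the functions $\kappa$ and $\Lambda$ are increasing and mutually inverse, and the slope of $\kappa$ lies in $[\frac12,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

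## 3. Constructing Bases for Graded Tasks

Both constructions use the following criterion.

**Lemma 1** *Let $Y\subset\mathbb R$ be finite. Suppose that for each goal $g$:*

*(i) every $y\in Y$ is the reward at $g$ of some composite task;*

*(ii) some composite task $e_g$, called a selector, has $e_g(g)\ge\max Y$ and $e_g(h)\le\min Y$ for all $h\ne g$.*

*Then every task in $Y^{\mathcal G}$ is composite.* ■

We use constant bounds symmetric about zero, so that $\neg r=-r$, and equally spaced levels $Y$ at the top of the range. Negation moves these levels to the bottom of the range. An increasing affine change of all rewards then gives the levels of Definition 2, with $r_{\inf}=0$. Negative rewards are thus only a convenience.

### 3.1 Few Reward Levels

We first extend the example of Section 1. Each goal is a word over $\{+,-,0\}$. The first $L-2$ letters other than $+$ are overwritten by the rewards $-1,\dots,-(L-2)$. An overwritten position still shows that its letter was not $+$, and its negation supplies an intermediate level. Each level therefore costs a factor of two in the number of goals, where a dedicated base task would cost a factor of three.

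**Proposition 1** *If $k\ge1$, $0\le L-2\le 2k/3$ and $n\le 3^k2^{2-L}/(68\sqrt k)$, then $K(n,L)\le k+1$.* ■

### 3.2 Many Reward Levels

When $L$ is large, it pays to place levels on both sides of zero, since one base task can then supply two of them. We label the goals by subsets of equal size and store levels in the unused positions.

**Proposition 2** *If $1\le q<p\le k$, $n\le\binom pq$ and $L\le 2k+2-p-q$, then $K(n,L)\le k$.* ■

The labels cost $p+q$ levels. Maximising $\binom pq$ with $p+q=m$ picks the largest term of the Fibonacci sum $\sum_q\binom{m-q}q$, which is the source of the golden ratio.

**Example 1** *Label ten goals by the pairs among five base tasks. Each goal receives $7$ from its own pair, and $-1,-3,-5$ from the other three tasks. The conjunction of a pair pays $7$ at its goal and at most $-1$ elsewhere. Hence all $5^{10}$ tasks with rewards in $\{-1,1,3,5,7\}$ are composite.*

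## 4. Optimality of the Bases

We now fix arbitrary bounds and arbitrary base tasks $x_1,\dots,x_k$.

### 4.1 Ranks and Windows

At a goal $g$, list the indices $\pm1,\dots,\pm k$ as $i_1,\dots,i_{2k}$ in non-increasing order of $x_i(g)$. Since $x_i(g)+x_{-i}(g)$ does not depend on $i$, ties can be broken so that $i_{2k+1-j}=-i_j$. For $0\le j\le 2k$, put
$$S_g(j)=\{i_1,\dots,i_j\}.$$
Also put $v_g(0)=r_{\sup}(g)$, $v_g(j)=x_{i_j}(g)$ for $1\le j\le 2k$, and $v_g(2k+1)=r_{\inf}(g)$.

**Lemma 2** *Every composite task $f$ has a rank function $\rho:\mathcal G\to\{0,\dots,2k+1\}$ such that $f(g)=v_g(\rho(g))$ for all $g$, and*
$$S_g(a)\subseteq S_h(b)\ \text{ and }\ \rho(g)\le a\quad\Longrightarrow\quad\rho(h)\le b.\tag{1}$$
■

A high reward at one goal can thus rule out a low reward at another.

**Definition 3** *A window of length $w$ for $g$ is a set of ranks $\{a_g,\dots,a_g+w-1\}\subseteq\{0,\dots,2k+1\}$. Among goals with windows of the same length $w\ge2$, we say that $g$ forces $h\neq g$ if $S_g(a_g)\subseteq S_h(a_h+w-2)$. A set of such goals is free if no member forces another.*

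If $g$ forces $h$, then no rank function takes both the first rank in the window of $g$ and the last rank in the window of $h$. The next result is the main tool for our lower bounds.

**Proposition 3** *There is an absolute constant $C_0\ge1$ such that a free set with windows of length $w$ has*

*(i) at most $W_k$ members if $w=2$;*

*(ii) at most $C_0\,n\,(2/3)^{w-\Lambda(n,k)}$ members if $w\ge\Lambda(n,k)$.* ■

### 4.2 The Size of a Smallest Basis

For binary targets the answer is exact.

**Theorem 1** $K(n,2)=\min\{k:W_k\ge n\}$. ■

The bin packing domain of Nangue Tasse et al. [2025] has 121 goals, so its $2^{121}$ Boolean tasks need six base tasks in place of seven. A million goals need fourteen in place of twenty. Our main result covers every number of levels.

**Theorem 2** *For all $n\ge2$ and $L\ge2$, we have $|K(n,L)-\kappa(n,L)|\le C$.* ■

Table 1 compares this with two alternatives. One is the optimum without negation [Griggs et al., 1984; Czédli, 2023]. The other keeps the bounds $0$ and $1$, and adds to the Boolean basis one constant task for each complementary pair of intermediate levels.

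| Basis | Number of base tasks, leading terms |
|---|---|
| Optimal without negation | $\log_2n+L$ |
| Boolean basis with constant tasks | $\log_2n+0.5L$ |
| Optimal, $L$ below about $0.68\log_2n$ | $0.63\log_2n+0.63L$ |
| Optimal, $L$ above about $0.68\log_2n$ | $0.72\log_2n+0.5L$ |

Table 1: Generating all tasks with $L$ levels on $n$ goals. Coefficients are rounded.

## 5. Counting Tasks and Behaviours

Theorem 2 concerns exact rewards. A designer may care only about the behaviour they induce, and could let the reward levels vary from one task to the next. To cover every such encoding, we count all composite tasks.

**Theorem 3** *For all $n\ge2$ and $k\ge0$:*

*(i) $T(n,k)^{1/n}\ge\Lambda(n,k)-C$;*

*(ii) if $T(n,k)\ge y^n$ for a real $y\ge3/2$, then $\Lambda(n,k)\ge y-C\ln(2y)$.*

*In particular, $T(n,k)^{1/n}=(1+o(1))\Lambda(n,k)$ whenever $\Lambda(n,k)\to\infty$.* ■

The quantity $T(n,k)^{1/n}$ is the effective number of reward levels per goal. It stays bounded until $k$ reaches $\log_3\tilde n$. To leading order it then grows by $\log_23$ per base task, and eventually by $2$ per base task.

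We apply this count to two weaker requirements on a basis.

**Definition 4** *A task $f$ realises an $L$-tier ranking $\tau:\mathcal G\to\{1,\dots,L\}$ if $f(g)<f(h)$ whenever $\tau(g)<\tau(h)$. A set of base tasks is $\epsilon$-complete in an environment if, for every $r\in[0,1]^{\mathcal G}$, some optimal policy of some composite task is $\epsilon$-optimal for $r$ from every state.*

**Theorem 4** *Let $2\le L\le n$.*

*(i) The least number of base tasks whose composite tasks realise all $L$-tier rankings lies between $\kappa(n,L)-C\ln L$ and $\kappa(n,L)+C$.*

*(ii) Some set of at most $\kappa(n,L)+C$ base tasks is $(1/L)$-complete in every environment with goal set $\mathcal G$. For $L\ge7$, there is such an environment in which every $(1/L)$-complete set has at least $\kappa(n,L)-C\ln L$ base tasks.* ■

For example, expressing every strict ordering of $n$ goals takes $n/2+O(\log n)$ base tasks.

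## 6. Related Works

### 6.1 Logical Composition

Zero-shot composition of value functions was developed by Todorov [2009] and van Niekerk et al. [2019], among others. The Boolean basis is due to Nangue Tasse et al. [2020]. Nangue Tasse et al. [2025] introduce the De Morgan task algebra and note that the bounds affect the meaning of negation. Our constructions exploit that dependence.

Section 5.4 of the latter paper, and Terrés-Caballero and van Hoof [2026], show that the WVF of any Boolean task can be assembled from two WVFs once its desired goals are listed. Those results concern the number of WVFs that must be learned. In contrast, ours concern the number of primitive tasks from which all others can be specified by logic. We make no claim about sample complexity.

### 6.2 Lattices and Extremal Set Theory

The closest mathematical results concern the problem without negation. Czédli [2023] relates generating sets of powers of distributive lattices to families of unrelated posets. Together with Griggs et al. [1984], this shows that $k$ lattice generators handle exactly $\binom{m}{\lfloor m/2\rfloor}$ goals with $L$ levels, where $m=k-L+2$. Dove and Griggs [2013] pack general posets, using a stopping rule of the same broad kind as in Proposition 1. Our selector condition is an instance of the pairwise conditions on words studied by Gargano et al. [1993].

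With negation, the task algebra is a Kleene algebra in the sense of lattices with involution [Kalman, 1958]. Berman and Mukaidono [1984] enumerate the free Kleene algebras, which corresponds to having arbitrarily many goals. The free algebra on two generators has 82 elements besides its bounds, matching the bin packing example. Theorem 1 is a short step from the classical description of these algebras by ternary words. We know of no earlier form of Theorems 2–4.

Proposition 3 adapts the random-chain arguments of Lubell [1966] and Griggs et al. [1984], and is related to the set-pair inequality of Bollobás [1965]. Theorem 3 uses the encoding method of Kleitman and Winston [1982]. The greedy step in Theorem 4 is standard for words containing all permutations, a problem studied by Kleitman and Kwiatkowski [1976].

## 7. Conclusion

We have determined, up to an additive constant, how many base tasks generate all goal-reaching tasks with $L$ equally spaced reward levels. The optimal bases use task bounds wider than the target rewards, and they change form when $L$ is about $0.68\log_2n$. Requiring only correct rankings, or nearly optimal behaviour in every environment, saves at most $O(\log L)$ base tasks.

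Two gaps remain. We have not found the exact value of $K(n,L)$ for $L>2$, and we do not know whether the logarithmic error terms in Theorems 3 and 4 can be replaced by constants.

## Appendix A. Proofs of Theoretical Results

### A.1 Constructing Bases

**Proof of Lemma 1** Given $r\in Y^{\mathcal G}$, choose composite tasks $f_g$ with $f_g(g)=r(g)$. The task $e_g\wedge f_g$ equals $r(g)$ at $g$ and is at most $\min Y$ elsewhere. Hence $r=\bigvee_g(e_g\wedge f_g)$. ■

**Proof of Proposition 1** Let $\ell=L-2$. Call $u\in\{+,-,0\}^k$ *admissible* if at least $\ell$ of its letters differ from $+$. Replacing the first $\ell$ such letters by $\circ$ gives a *marked word*. Each marked word comes from exactly $2^\ell$ admissible words. Its *weight* $\omega$ is twice its number of $+$ letters plus its number of $-$ letters.

*Many marked words have the same weight.* Let $u$ consist of the first $k$ letters of an infinite independent uniform sequence. A binomial variable is at least the floor of its mean with probability at least $1/2$ [Kaas & Buhrman, 1980]. Since $\ell\le\lfloor2k/3\rfloor$, the word $u$ is admissible with probability at least $1/2$.

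In that event $\omega=2N_++N_--N_\circ$. Here $N_\pm$ count the letters $\pm$ in $u$, and $N_\circ$ counts the $-$ letters among the first $\ell$ letters of the sequence that differ from $+$. Each of these three variables is binomial with variance at most $k/4$. By Chebyshev's inequality, each differs from its mean by more than $2\sqrt k$ with probability at most $1/16$.

So with probability at least $1/4$, the word is admissible and $\omega$ lies within $8\sqrt k$ of a fixed number. This leaves at most $17\sqrt k$ weights, and one of them is shared by at least $3^k2^{-\ell}/(68\sqrt k)\ge n$ marked words. Label the goals by distinct words of that weight.

*The base tasks.* Use the bounds $\pm(L-1)$ and the levels $Y=\{0,\dots,L-1\}$. Set $x_i(g)$ to $L-1$, $-(L-1)$ or $0$ when letter $i$ of $g$ is $+$, $-$ or $0$, respectively. Set it to $-j$ when that letter is the $j$-th $\circ$. Add the base task $x_{k+1}=0$. Condition (i) of Lemma 1 holds, since the upper bound supplies $L-1$, the negated $\circ$ positions supply $1,\dots,L-2$, and $x_{k+1}$ supplies $0$.

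*The selectors.* Let $e_g$ be the conjunction of $x_i$ over the $+$ positions of $g$ and of $\neg x_i$ over its $-$ positions. An empty conjunction means the upper bound. Then $e_g(g)=L-1$.

Suppose that $e_g(h)>0$. Then every $+$ of $g$ is a $+$ of $h$, and every $-$ of $g$ is a $-$ or a $\circ$ of $h$. Let $h$ have $d$ more $+$ letters than $g$. A $\circ$ of $g$ that is not a $+$ of $h$ remains among the first $\ell$ positions other than $+$, so it is a $\circ$ of $h$. The two words therefore share at least $\ell-d$ of their $\ell$ positions marked $\circ$. Thus at most $d$ of the $-$ letters of $g$ become $\circ$ in $h$, and
$$\omega(h)\ge\omega(g)+2d-d.$$
The weights are equal, so $d=0$. The $+$ and $\circ$ positions then agree, and every $-$ of $g$ is a $-$ of $h$. Equality of the weights gives $h=g$. Hence $e_g$ is a selector, and Lemma 1 applies. ■

**Proof of Proposition 2** Put $a=k-p$ and $b=k-q$. Use the bounds $\pm(2b+1)$, and let $Y$ consist of the odd integers from $-(2a+1)$ to $2b+1$. Then $|Y|=a+b+2\ge L$.

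Give each goal a distinct $q$-element set $P_g\subset\{1,\dots,p\}$, and set $x_i(g)=2b+1$ for $i\in P_g$. Give the other $p-q=b-a$ positions in $\{1,\dots,p\}$ the rewards
$$-(2a+1),\ -(2a+3),\ \dots,\ -(2b-1).$$
Let the remaining $a$ base tasks be the constants $1,3,\dots,2a-1$.

At each goal, every odd integer between the bounds is the reward of a literal. The task $e_g=\bigwedge_{i\in P_g}x_i$ equals $2b+1$ at $g$. For $h\ne g$ there is an $i\in P_g\setminus P_h$, so $e_g(h)\le-(2a+1)$. Apply Lemma 1 and keep the highest $L$ levels. ■

### A.2 Optimality

**Proof of Lemma 2** Let $I=\{\pm1,\dots,\pm k\}$. By the De Morgan laws and distributivity,
$$f=\bigvee_{S\in U}\ \bigwedge_{i\in S}x_i$$
for a family $U$ of subsets of $I$. The empty conjunction is $r_{\sup}$ and the empty disjunction is $r_{\inf}$. Adding supersets to $U$ does not change $f$, so assume that $U$ is closed under supersets.

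Let $\rho(g)$ be the least $j$ with $S_g(j)\in U$, or $2k+1$ if $U$ is empty. The conjunction over $S$ takes the value $v_g(j)$ at $g$, where $j$ is least with $S\subseteq S_g(j)$. Hence $f(g)=v_g(\rho(g))$. Closure under supersets gives (1). ■

**Proof of Proposition 3** For $S\subseteq I$, write $S^*=I\setminus(-S)$. This involution reverses inclusion, and $S_g(j)^*=S_g(2k-j)$.

*A random chain.* Give each $i\in\{1,\dots,k\}$ a uniform sign and a uniform arrival time in $(0,\frac12)$, all independently. Let $X_t$ be the set of signed indices that have arrived by time $t$. Independently for each $i$, the set $X_t$ contains $i$, $-i$ or neither with probabilities $t$, $t$ and $1-2t$. Since $X_{1/2}=X_{1/2}^*$, the sets $X_t$ and $X_t^*$ for $0\le t\le\frac12$ form a chain $\mathcal C$, which is invariant under $*$.

For a member $g$ of the free set, let $a=a_g$ and $b=a+w-2$. Let $E_g$ be the event that $S_g(a)\subseteq X\subseteq S_g(b)$ for some $X\in\mathcal C$. These events are disjoint. Indeed, if $E_g$ and $E_h$ held with witnesses $X\subseteq X'$, then $g$ would force $h$. It suffices to bound $\Pr(E_g)$ from below.

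Replacing $(a,b)$ by $(2k-b,2k-a)$ does not change $E_g$. We may therefore assume $a+b\le2k$, and so $a\le k$.

*Part (i).* The member of $\mathcal C$ of size $a$ is uniform among the $2^a\binom ka$ sets of that size containing no pair $\{i,-i\}$. Thus $\Pr(E_g)\ge1/W_k$.

*Part (ii).* Let $F(t)=\Pr\big(S_g(a)\subseteq X_t\subseteq S_g(b)\big)$. If $b\le k$, then
$$F(t)=t^a(1-t)^{b-a}(1-2t)^{k-b}.$$
In this case put $t_0=1/3$, so that $1/F(t_0)=3^k2^{2-w}$.

If $b>k$, let $p=2k-b\ge a$. Since $S_g(b)=S_g(p)^*$, the condition is that $X_t$ contains $i_1,\dots,i_a$ and avoids $-i_{a+1},\dots,-i_p$. Hence
$$F(t)=t^a(1-t)^{p-a}.$$
In this case put $t_0=\varphi^{-2}$. Then $1-t_0=\varphi^{-1}$ and $1/F(t_0)=\varphi^{a+p}=\varphi^{2k+2-w}$.

In either case, let $\nu$ be the sum of the exponents in $F$. We claim that
$$\Pr(E_g)\ge c\sqrt{1+\nu}\;F(t_0).\tag{2}$$
If $a\le\nu/10$, this follows from
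$$\Pr(E_g)\ge F(t_0/2)\ge2^{-a}(5/4)^{\nu-a}F(t_0)\ge e^{\nu/8}F(t_0).$$
If $a>\nu/10$, integrate over the time at which the last element of $S_g(a)$ arrives. This gives
$$\Pr(E_g)\ge\int_0^{1/2}\frac at\,F(t)\,dt\ge\frac\nu5\int_0^{1/2}F(t)\,dt.$$
For $|t-t_0|\le1/20$ we have $|(\ln F)''(t)|\le C\nu$. On at least one side of $t_0$, the linear term in the Taylor expansion of $\ln F$ is non-negative. On that side, $F(t)\ge cF(t_0)$ throughout an interval of length $1/(20\sqrt\nu)$. This proves (2).

Let $\psi(z)=z/\sqrt{1+\ln z}$, which is increasing for $z\ge1$. Since $F(t_0)\ge3^{-\nu}$, inequality (2) gives
$$1/\Pr(E_g)\le C\,\psi\big(1/F(t_0)\big).$$
Put $u=w-\Lambda(n,k)\ge0$ and $Z=4\tilde n\varphi^{-u}$. The definition of $\Lambda$ gives $1\le1/F(t_0)\le Z$ in both cases. Moreover,
$$\ln n\le\ln Z+u\ln\varphi\le(1+\ln Z)(1+u).$$
It follows that
$$\frac1{\Pr(E_g)}\le C\psi(Z)\le Cn\,\varphi^{-u}\sqrt{1+u}\le C_0\,n\,(2/3)^u,$$
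because $1/\varphi<2/3$. Disjointness of the events completes the proof. ■

**Lemma 3** *If every task in $\{0,\frac1{L-1},\dots,1\}^{\mathcal G}$ is composite, then $\mathcal G$ is free for some windows of length $L$.*

**Proof** Every level occurs among the values of $v_g$. Let $a_g$ be the largest rank with $v_g(a_g)\ge1$. The other $L-1$ levels occur at distinct later ranks, and $v_g$ is non-increasing. So every rank with value $0$ is at least $a_g+L-1$, and the window of length $L$ starting at $a_g$ is well defined.

For $g\ne h$, take a composite task with reward $1$ at $g$ and $0$ at $h$. Its rank function has $\rho(g)\le a_g$ and $\rho(h)\ge a_h+L-1$. By (1), $g$ does not force $h$. ■

**Proof of Theorem 1** Lemma 3 and Proposition 3(i) show that $n\le W_k$ is necessary.

Conversely, let $n\le W_k$. If $k=1$, then $n=2$, and the task $(1,0)$ with bounds $0$ and $1$ suffices. If $k\ge2$, the maximum defining $W_k$ is attained at some $1\le j\le k-1$. Label the goals by distinct vectors in $\{-1,0,1\}^k$ with exactly $j$ non-zero entries. Let $x_i$ pay coordinate $i$, with bounds $\pm1$.

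At each goal, both $0$ and $1$ are rewards of literals. The conjunction of the $j$ literals equal to $1$ at $g$ is positive only at vectors that agree with $g$ on its support, hence only at $g$. Apply Lemma 1 with $Y=\{0,1\}$. ■

**Proof of Theorem 2** For the lower bound, let $k=K(n,L)$. By Lemma 3 and Proposition 3(ii), either $L<\Lambda(n,k)$ or $1\le C_0(2/3)^{L-\Lambda(n,k)}$. Hence $L\le\Lambda(n,k)+C$, and so $k\ge\kappa(n,L)-C$.

For the upper bound, write $\alpha=\log_3(2^L\tilde n)$ and $\beta=\frac12(L+\log_\varphi\tilde n)$. We have $\alpha\le\beta$ exactly when $L\le\theta\ln\tilde n$, where
$$\theta=\frac{1/(2\ln\varphi)-1/\ln3}{\log_32-1/2}=0.983\ldots$$

*Case $\alpha\le\beta$.* Here $L\le\ln\tilde n\le\frac32\ln n$, which gives $\frac32L\le\alpha\le3\ln n$. Take $k=\lceil\alpha\rceil+D$ for a positive integer $D$. Then $L-2\le2k/3$, and
$$\frac{3^k2^{2-L}}{68\sqrt k}\ge\frac{3^D\,n\sqrt{\ln n}}{17\sqrt{3\ln n+D+1}}\ge n$$
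when $D$ is a large enough absolute constant. Proposition 1 gives $K(n,L)\le\alpha+C$.

*Case $\beta<\alpha$.* For $p\ge3$, let $q=\lfloor p/\varphi^2\rfloor$, so that $1\le q<p$. Stirling's formula, applied to the binomial distribution with success probability $\varphi^{-2}$, gives
$$\binom pq=\Theta\big(\varphi^{p+q}/\sqrt p\big).$$
Choose the least $p\ge3$ with $\binom pq\ge n$. Increasing $p$ by one increases $p+q$ by at most two, so $\binom pq=\Theta(n)$. Therefore $p=\Theta(\ln n)$ and $p+q=\log_\varphi\tilde n+O(1)$. Also,
$$p-q=\frac{p+q}{\sqrt5}+O(1)\le0.93\ln\tilde n+O(1)\le L+O(1).$$
Adding these two estimates gives $p\le\beta+O(1)$. Proposition 2, with $k=\max\{p,\lceil(L+p+q)/2\rceil\}$, gives $K(n,L)\le\beta+C$. ■

### A.3 Counting Tasks and Behaviours

**Proof of Theorem 3** Write $\Lambda=\Lambda(n,k)$. For (i), let $L=\lfloor\Lambda-C\rfloor$ with $C$ large. If $L\ge2$, Theorem 2 gives $K(n,L)\le k$, and so $T(n,k)\ge L^n$. Otherwise use $T(n,k)\ge1$.

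For (ii), let $\delta\in(0,1]$ be an absolute constant chosen below. We prove that, for every integer $\sigma\ge1$,
$$C_0(2/3)^{\sigma-\Lambda}\le\delta^2/\sigma\quad\Longrightarrow\quad T(n,k)<(\sigma+\tfrac12)^n.\tag{3}$$
This suffices. For $\sigma=\lfloor y-\frac12\rfloor$ the conclusion of (3) fails, so
$$\Lambda>\sigma-\log_{3/2}(C_0\sigma/\delta^2)\ge y-C\ln(2y).$$

Assume the hypothesis of (3), which implies $\sigma\ge\Lambda$. By Lemma 2, $T(n,k)\le(2k+2)^n$, so we may assume $\sigma<2k+2$. Fix base tasks attaining $T(n,k)$, and fix one rank function for each composite task. Distinct tasks have distinct rank functions.

*The encoding.* We describe a rank function $\rho$ in rounds $w=2k+2,\dots,\sigma+1$, writing $j=w-\sigma$. At the start of round $w$, each goal either is *settled*, meaning that its rank is known, or has a window of length $w$ containing its rank. Initially all goals have the full window.

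During the round, the *pool* consists of the unsettled goals whose windows still have length $w$. While the pool has more than $\delta n/j^3$ members, choose the member $g$ that forces the most other members, breaking ties by a fixed order. Ask whether $\rho(g)=a_g$.

- If the answer is no, delete the first rank from the window of $g$.
- If the answer is yes, settle $g$, and delete the last rank from the window of every pool member that $g$ forces. This is valid by (1).

Every goal affected leaves the pool. Once the pool has at most $\delta n/j^3$ members, settle them by recording their ranks, with $w$ choices each. After the last round, record the rank of each unsettled goal, with $\sigma$ choices each. The answers and recorded ranks determine $\rho$.

*Few answers are yes.* By Proposition 3(ii) and the hypothesis of (3), a free subset of the pool has size at most
$$N_j=\delta^2(n/\sigma)(2/3)^j.$$
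Suppose that the pool has $m$ members and the chosen goal forces $d$ of them. Join two members when either forces the other. This graph has average degree at most $2d$. By Turán's theorem it has an independent set of size at least $m/(2d+1)$, and such a set is free.

A yes therefore removes $d+1\ge m/(2N_j)\ge\delta n/(2j^3N_j)$ goals from the pool. So the number $b_j$ of yes answers in the round satisfies
$$b_j\le2\delta(n/\sigma)\,j^3(2/3)^j.$$
The round also has at most $n$ no answers, and $z_j\le\delta n/j^3$ recorded ranks.

*Counting the descriptions.* Run the procedure with random responses. In round $\sigma+j$, answer yes with probability $p_j=\delta/(2\sigma j^2)\le\frac12$. Choose each recorded rank uniformly from its window. The description of any of our rank functions then has probability
$$P\ge\sigma^{-n}\prod_j(1-p_j)^n\,(\sigma p_j)^{b_j}\,(1+j/\sigma)^{-z_j}.$$
Using $-\ln(1-p_j)\le2p_j$ and $\ln(1+j/\sigma)\le j/\sigma$, we obtain
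$$\ln\frac1P\le n\ln\sigma+\frac{\delta n}\sigma\sum_{j\ge1}\Big(\frac2{j^2}+2j^3(2/3)^j\ln\frac{2j^2}\delta\Big)\le n\ln\sigma+\frac n\sigma\,C\delta\ln\frac2\delta .$$
Choose $\delta$ so that $C\delta\ln(2/\delta)\le1/3$. Distinct descriptions are disjoint events, so
$$T(n,k)^{1/n}\le\sigma e^{1/(3\sigma)}<\sigma+\tfrac12 .$$
This proves (3). ■

**Proof of Theorem 4**

*Upper bounds.* A basis for $L$ levels realises every $L$-tier ranking. For (ii), use a basis for $L+1$ levels, and round $r$ down to a composite task $f$ with $0\le r-f\le1/L$. A terminal reward is received at most once, so rounding lowers the value of each policy by between $0$ and $1/L$. Every optimal policy for $f$ is therefore $(1/L)$-optimal for $r$. Theorem 2 gives both upper bounds.

*Lower bound in (i).* Suppose that $k$ base tasks realise every ranking. For a given task, a ranking that it realises is determined by the sizes of its tiers. Hence $T(n,k)\ge L^n/(n+1)^L$. If $n\ge L^6$, then
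$$T(n,k)^{1/n}\ge L-\frac{L^2\ln(n+1)}n\ge L-\frac12 .$$
Theorem 3(ii) gives $\Lambda(n,k)\ge L-C\ln L$, and so $k\ge\kappa(n,L)-C\ln L$.

If $n<L^6$, then $\kappa(n,L)\le L/2+C\ln L$, and it suffices to show that $2k+2\ge L$. Let $V_g$ be the set of values of $v_g$, which has at most $2k+2$ members. Fix $L$ goals, put $t_0=-\infty$, and order these goals as follows. At step $j$, let $g_j$ maximise $\min\{v\in V_g:v>t_{j-1}\}$ among those not yet chosen, and call this maximum $t_j$.

By induction, any composite task with $f(g_1)<\dots<f(g_j)$ has $f(g_j)\ge t_j$. Every unchosen goal can be ranked next, so it has a value above $t_j$, and the next step is well defined. The last goal $g_L$ then has a value in each of the $L$ disjoint intervals $(t_{j-1},t_j]$. Hence $2k+2\ge L$.

*Lower bound in (ii).* Use the following undiscounted environment. For each ordered pair of distinct goals $g,h$, and each multiple $\xi$ of $1/L^2$ in $[-2,2]$, there is a state with two actions. One leads to $g$ with reward $-3-\xi$, and the other leads to $h$ with reward $-3$. At a goal, both actions end the episode with that goal's reward.

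Let $\eta=1/L+1/L^2$, and suppose that some optimal policy for $f$ is $(1/L)$-optimal for $r\in[0,1]^{\mathcal G}$. We claim that
$$f(g)-f(h)\le r(g)-r(h)+\eta\quad\text{for all }g,h.\tag{4}$$
If this fails for a pair $g,h$, choose $\xi$ with
$$r(g)-r(h)+1/L<\xi\le r(g)-r(h)+\eta.$$
At the corresponding state, every optimal policy for $f$ moves to $g$. This loses more than $1/L$ under $r$, a contradiction.

For fixed $f$, the set of $r\in[0,1]^{\mathcal G}$ satisfying (4) has volume at most $n\eta^{n-1}$. To see this, choose a coordinate minimising $r-f$ and fix its value. Every other coordinate then lies in an interval of length $\eta$.

If $k$ base tasks are $(1/L)$-complete, these sets cover the cube, and so $T(n,k)\ge\eta^{1-n}/n$. Since $1/\eta\ge L-1$, $\eta\ge1/n$ and $n\ge L\ge7$,
$$T(n,k)^{1/n}\ge(L-1)\,n^{-2/n}\ge(L-1)\Big(1-\frac{2\ln L}L\Big)\ge L-1-2\ln L\ge\frac32 .$$
Theorem 3(ii), with $y=L-1-2\ln L$, gives $\Lambda(n,k)\ge L-C\ln L$. Hence $k\ge\kappa(n,L)-C\ln L$. ■
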